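# Multi-player Multi-armed Bandits with a Known Gap: Bounded Regret and the Price of No Collision Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The EC-SIC algorithm of Shi et al. (2020) for no-sensing multi-player multi-armed bandits (MP-MAB) is given the gap $\Delta$ between the $M$-th and $(M+1)$-th best arms, and its regret is compared with the classical centralized lower bound. We determine the optimal regret under this assumption. The classical bound no longer applies: with a known gap, the regret can stay *bounded* in the horizon $T$. For Bernoulli rewards we characterize when this happens and find the exact coefficient of $\log T$ otherwise, both with and without collision information. The two answers differ. On an open set of instances, centralized and collision-sensing players have bounded regret, while every consistent no-sensing algorithm pays $\Omega(M\log T)$. The price of no sensing never exceeds $(M+o(1))\log T$, and the coefficient $M$ is sharp.

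## 1 Introduction

In the MP-MAB problem, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm earn nothing. When collisions are observed, they can carry messages (Boursier and Perchet, 2019), and decentralized players can match the centralized lower bound of Anantharam et al. (1987) exactly (Wang et al., 2020).

In the no-sensing problem, a collision looks like a zero reward. Shi et al. (2020) asked whether the centralized performance can still be approached. Their algorithm, EC-SIC, codes over the resulting Z-channel, and its regret is a term of the centralized order plus a coordination term. It does not know $M$, but it knows the gap $\Delta$. This raises the question of *how small the regret can be once the gap is known, with and without collision information*.

Consider two players, arms of means $(\frac12,\frac12,\frac14)$, and $\Delta=\frac14$. Players who use the first two arms learn, at no cost, that these arms have equal means. The third arm then cannot be among the best two, because the gap would be zero. Exploitation therefore verifies itself, and exploration can stop.

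This reasoning needs the fact that there are two players. A lone player facing $(\frac12,\frac12,\frac34)$ also has gap $\frac14$. Without sensing, a player can rule out this possibility only by pulling the third arm or by colliding.

In general, the answer depends on one integer. Start at the $M$-th best mean and move upward until two consecutive means differ by at least $\Delta$, counting $1$ as a final mean. Let $r$ be the number of arms visited below that jump, with $r=\infty$ if there is no jump. Table 1 summarizes our results. When $r$ is finite, the first term of the EC-SIC bound can be divided by $r$, and it disappears when $r>K-M$. The coefficient of its coordination term can be replaced by $M$. All upper bounds come from one algorithm, VETO-SIC.

**Table 1: Coefficients of $\log T$ in the regret**

| Model | $\Delta$ known | Reference | Coefficient |
|---|---|---|---|
| Centralized | no | Anantharam et al. (1987) | $\sum_{k>M}\Delta_k/\mathrm{kl}(\mu_k,\mu_M)$, exact |
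| No sensing | yes | Shi et al. (2020) | $O\big(\sum_{k>M}\frac1{\Delta_k}+\frac{M^2K}{E(\mu_{\min})}\log\frac1\Delta+\frac{MK}{\mu_{\min}}\big)$ |
| No sensing | no | Huang et al. (2022) | $O\big(\sum_{k>M}\frac1{\Delta_k}+MK^2+M^2K\log^2\frac1\Delta\big)$ |
| Centralized, sensing, or $M$ known | yes | this paper | $C^\circ\le\frac1{2r}\sum_{k>M}\frac1{\Delta_k}$, exact; bounded regret iff $r>K-M$ |
| No sensing | yes | this paper | $C\le C^\circ+M$, exact; bounded regret iff $r=\infty$ |

*Means are sorted, $\Delta_k=\mu_M-\mu_k$, and $E(\mu_{\min})$ is a Z-channel error exponent. Exactness refers to Bernoulli rewards.*

## 2 The MP-MAB Problem with a Known Gap

There are $K$ arms and $1\le M<K$ players. The rewards $X_k(t)\in[0,1]$ are independent over arms and rounds, and those of arm $k$ share a distribution with mean $\mu_k$. A player who is alone on arm $k$ receives $X_k(t)$. Colliding players receive $0$. The regret $R(T)$ is $T$ times the sum of the $M$ largest means, minus the expected total reward.

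Let $\lambda_{(m)}$ be the $m$-th largest coordinate of $\lambda$, and define
$$\Theta_m=\{\lambda\in[\mu_{\min},1]^K:\ \lambda_{(m)}-\lambda_{(m+1)}=\Delta\},\qquad \Theta_K=\emptyset .$$
For $\lambda\in\Theta_m$, the set of its $m$ best arms is $\mathrm{Top}_m(\lambda)$.

**Assumption 1** (as in Shi et al., 2020). The players know $K$, $T$, $\Delta>0$ and $\mu_{\min}>0$, and $\mu\in\Theta_M$.

In the *no-sensing model*, each player sees only her own rewards and does not know $M$. All players run the same rule with independent randomness. We compare it with three *informed models*: the centralized model, the collision-sensing model with $M$ unknown, and the no-sensing model with $M$ known.

An algorithm is *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance with $m$ players and means in $\Theta_m$. When $M$ is known, only $m=M$ is required.

In the analysis, arms are numbered so that $\mu_1\ge\dots\ge\mu_K$. The players do not know this order. We put $\mu_0=1$, $\Delta_k=\mu_M-\mu_k$, and
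$$r=\min\{i\in[M]:\ \mu_{M-i}-\mu_{M-i+1}\ge\Delta\},\qquad\min\emptyset=\infty .$$
Logarithms are natural, $\mathrm{kl}$ is the Bernoulli divergence, and $0\cdot\infty=0$.

**Profiles and plans.** We index players by a set $A$ of arms, their *home arms*. A *profile* $a\in[K]^A$ gives each player an arm to pull. If only the players in $S\subseteq A$ are present and the means are $\lambda$, then player $i\in S$ has mean reward
$$q_i(a;S,\lambda)=\lambda_{a_i}\mathbf 1\{a_{i'}\ne a_i\text{ for all }i'\in S\setminus\{i\}\}.$$
Let $\mathcal P_A$ be the set of profiles that are not permutations of $A$. A *plan* is a vector $(x_a)_{a\in\mathcal P_A}$ of nonnegative weights.

Put $\rho_{A,\lambda}(a)=\sum_{i\in A}(\lambda_i-q_i(a;A,\lambda))$, so that $\rho=\rho_{[M],\mu}$ is the regret of one round. The number of optimal arms not pulled by exactly one player equals the number of players who collide or are alone on a suboptimal arm. Hence
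$$\rho(a)\ \ge\ \mu_M\cdot\#\{\text{colliding players}\}+\sum_{k>M\text{ pulled by exactly one player}}\Delta_k. \tag{1}$$
In particular, $\rho\ge\Delta$ on $\mathcal P_{[M]}$.

**The two constants.** An *alternative* is a pair $(S,\lambda)$ such that

- $\emptyset\neq S\subseteq[M]$, $\lambda\in\Theta_{|S|}$ and $\mathrm{Top}_{|S|}(\lambda)\ne S$;
- $\lambda_k=\mu_k$ for $k\le M$, and $\lambda_k<1$ for $k>M$.

It describes a game in which only the players of $S$ exist and their home arms are not optimal. Define
$$I_{S,\lambda}(a)=\sum_{i\in S}\mathrm{kl}\big(q_i(a;[M],\mu),\,q_i(a;S,\lambda)\big),$$
$$C=\inf\Big\{\sum_a x_a\rho(a):\ \sum_a x_aI_{S,\lambda}(a)\ge1\text{ for every alternative }(S,\lambda)\Big\}, \tag{2}$$
where $x$ ranges over plans for $A=[M]$. Let $C^\circ$ be the same infimum with only the constraints for $S=[M]$.

## 3 The VETO-SIC Algorithm

A positive reward proves that no other player was on the arm. VETO-SIC uses this to let any player stop a decision with certainty. A false alarm causes only a restart, so messages do not need length $\log T$.

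For $T\ge3$, let $L$ be the least positive integer with $16^L\ge\sqrt{\log T}$. Put $H=8L$ and $\beta=\log(TH)$. There are $H$ epochs, and epoch $p$ uses $n=16^p$ and $\sigma_p=2^{-p}$. All phase lengths are fixed in advance, so the players stay synchronized.

A player is either *free* or *settled*. A settled player holds a *record* $(b,A,\hat\mu)$ and a home arm in $A$. Here $b$ is the epoch in which she settled, $A$ is the estimated optimal set, and $\hat\mu$ is the estimated mean vector.

One fixed arm is the *veto arm*. A player who *drops out* does so at the end of the current phase. She pulls the veto arm for the rest of the epoch and starts the next epoch free.

> **Algorithm 1: VETO-SIC**
>
> Start free. For $p=1,\dots,H$:
> 1. *Alarm phase.* Free players force settled players to drop out.
> 2. *Monitoring phase.* Settled players check their record on the arms of $A$.
> 3. *Communication phase.* Free players try to agree on a new record.
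> 4. *Audit phase.* They test the new record and settle if it passes.
>
> *Exploitation phase.* Until $T$, pull the home arm if settled and the veto arm otherwise.

Only players who began the epoch free take part in steps 3 and 4. Settled players spend these steps on their home arms.

### 3.1 Alarm phase

There are $K$ blocks of $n$ rounds. A free player pulls arm $k$ throughout block $k$. A settled player with home arm $k$ pulls it in all blocks, and drops out if block $k$ gives her no positive reward.

### 3.2 Monitoring phase

There are again $K$ blocks of $n$ rounds, and free players pull the veto arm. A settled player starts on her home arm and moves to the cyclically next arm of $A$ after each block. She drops out if her average reward in some block, spent on arm $k$, differs from $\hat\mu_k$ by more than $4(\sigma_b-\sigma_p)$.

### 3.3 Communication phase

The basic step is an *OR call* of $n$ rounds, adapted from Huang et al. (2022). A player with input $1$ pulls the veto arm throughout and outputs $1$. A player with input $0$ pulls uniformly random arms. She outputs $0$ if the veto arm gives her a positive reward, and $1$ otherwise. An output $0$ thus proves that nobody stayed on the veto arm.

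1. *Seats.* For $n$ rounds, a player pulls uniformly random arms until she receives a positive reward, and then stays on that arm, her *seat*.
2. *Counting.* For each arm $k$ there is an OR call with input $\mathbf 1\{\text{my seat is }k\}$. A player's set $E$ consists of the $k$ for which she outputs $1$.
3. *Estimation.* In block $l=1,\dots,K$ of $n$ rounds, the player with seat $s$ pulls arm $s+l \pmod K$ and computes her average reward. Unseated players pull the veto arm.
4. *Broadcast.* A player whose seat is the smallest element of her $E$ rounds her $K$ averages down to $\{0,\frac1n,\dots,\frac{n-1}n\}$. She inputs the resulting bits to $4pK$ OR calls, and the other players input $0$. Each player reads a vector $\hat\mu$ from her outputs.
5. *Confirmation.* Let $z$ be the string of $K+4pK$ bits that encodes a player's $(E,\hat\mu)$. For each position $i$ and bit $u$ there is an OR call with input $\mathbf 1\{\text{I am unseated or }z_i=u\}$. A player *confirms* if she outputs $0$ in every call with $u\neq z_i$. Otherwise she drops out.

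A confirming player lets $A$ consist of the $|E|$ best arms under $\hat\mu$, with a fixed tie-breaking rule. Her record is $(p,A,\hat\mu)$. If her seat is the $i$-th element of $E$, her home arm is the $i$-th element of $A$.

### 3.4 Audit phase

A *rival* of the record $(p,A,\hat\mu)$ is a pair $(S,\lambda)$ with
$$\emptyset\ne S\subseteq A,\qquad\lambda\in\Theta_{|S|},\qquad \mathrm{Top}_{|S|}(\lambda)\neq S,\qquad\max_{k\in A}|\lambda_k-\hat\mu_k|\le4\sigma_p .$$
Let $\mathrm{kl}_p(u,v)=\min\{\mathrm{kl}(u',v):u'\in[0,1],\,|u'-u|\le2\sigma_p\}$. A plan $x$ is *valid* if every rival satisfies
$$\sum_{a}x_a\sum_{i\in S}\mathrm{kl}_p\big(q_i(a;A,\hat\mu),\,q_i(a;S,\lambda)\big)\ge1. \tag{3}$$

For $p<L$, this phase takes no time. The record is *admissible* if it has no rival, and the player then settles.

For $p\ge L$, the phase lasts $K^K(n+1)+\lceil\beta\log T\rceil$ rounds. The record is *admissible* if it has a valid plan with $\sum_ax_a\le\log T$. Among such plans, a fixed rule selects one, $\hat x$, whose estimated cost $\sum_a\hat x_a\rho_{A,\hat\mu}(a)$ is within $\sigma_p$ of the infimum.

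The player with home arm $i$ then goes through $\mathcal P_A$ in a fixed order, pulling $a_i$ for $n+\lceil\beta\hat x_a\rceil$ rounds. She spends the remaining rounds on her home arm. She settles if, for every $a$, her average reward is within $2\sigma_p$ of $q_i(a;A,\hat\mu)$, and otherwise she stays free.

In any epoch, a player whose record is not admissible stays free and pulls the veto arm during this phase.

## 4 Theoretical Analysis

We state the main results first and then analyze the phases. In the informed models, VETO-SIC means the variant of Section 5. The remaining proofs are in the appendices.

**Theorem 1** (bounded regret). *Let the rewards be Bernoulli with $\mu_1\notin\{1-\Delta,1\}$.*

*(a) In each informed model, VETO-SIC has $\sup_TR(T)<\infty$ if $r>K-M$. If $r\le K-M$, every consistent algorithm has $R(T)=\Omega(\log T)$.*

*(b) In the no-sensing model, VETO-SIC has $\sup_TR(T)<\infty$ if $r=\infty$. If $r<\infty$, every consistent algorithm has $R(T)=\Omega(\log T)$.*

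**Theorem 2** (exact regret). *In the no-sensing model, for all reward distributions satisfying Assumption 1, $C$ is finite and VETO-SIC satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C .$$
*For Bernoulli rewards with $\mu_1<1$, every consistent algorithm satisfies $\liminf_{T\to\infty} R(T)/\log T\ge C$. In each informed model, both statements hold with $C^\circ$ in place of $C$.*

**Theorem 3** (values of the constants). *Let $\mu_1\notin\{1-\Delta,1\}$.*

*(a) If $r>K-M$, then $C^\circ=0$. Otherwise put $w_k=\Delta_k/\mathrm{kl}(\mu_k,\mu_{M-r+1}+\Delta)$ for $k>M$, and let $W_s$ be the sum of the $w_k$ with the $s$ largest omitted. Then*
$$C^\circ=\min_{0\le s<r}\frac{W_s}{r-s}.$$

*(b) $C^\circ\le C\le C^\circ+M$.*

*(c) If $\mu_1+\Delta<1$, then*
$$C\ge M\min\Big\{\sum_{k>M}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1+\Delta)},\ \frac{\mu_M}{-\log(1-\mu_1-\Delta)}\Big\}.$$

Pinsker's inequality gives $w_k\le1/(2\Delta_k)$. In the model of EC-SIC we therefore obtain
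$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le M+\min_{0\le s<r}\ \frac1{2(r-s)}\sum_{k>M+s}\frac1{\Delta_k}. \tag{4}$$
Taking $s=0$ divides the usual sum by $r$. Taking $s=r-1$ instead removes the $r-1$ hardest arms from it.

For the analysis we let all $H$ epochs run even if they exceed $T$, which can only increase the regret. An epoch is *typical* in the following cases.

- It starts with both free and settled players.
- It starts with all players settled, nobody drops out in the alarm phase, and all monitoring averages are within $\sigma_p/2$ of their expectations.
- It starts with all players free, all find seats, every OR call gives everyone the true OR, and all estimation and audit averages are within $\sigma_p/2$ of their expectations.

Let $J$ be the last atypical epoch, with $J=0$ if there is none.

### 4.1 Alarm and communication phases

The first lemma holds on every sample path.

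**Lemma 1.** *An epoch that starts with both free and settled players ends with all players free. Players who are settled at the same time share one record, have distinct home arms, and have $|A|\ge M$.*

**Lemma 2.** *Epoch $p$ is atypical with probability at most*
$$\varepsilon_p=16K^2p\,e^{-16^p\mu_{\min}/(eK)}+2\big(K^2+K^{K+1}\mathbf 1\{p\ge L\}\big)e^{-4^p/2}.$$
*Consequently $\mathbb P(J\ge p)\le c_1e^{-c_24^p}$, where $c_1,c_2>0$ depend only on $K$ and $\mu_{\min}$.*

### 4.2 Monitoring phase

A record formed in epoch $p$ is *accurate* if $|A|=M$ and $\|\hat\mu-\mu\|_\infty\le\sigma_p$. An accurate record has $A=[M]$ once $2\sigma_p<\Delta$.

The players are *stable* after epoch $p$ if they are all settled and their record $(b,A,\hat\mu)$ satisfies $\max_{k\in A}|\mu_k-\hat\mu_k|\le4\sigma_b-3\sigma_p$.

**Lemma 3.** *A typical epoch that starts with all players free produces an accurate record. Suppose that every accurate record of every epoch $p\ge p_0$ is admissible, and that $\tau=\max\{J+3,p_0\}\le H$. Then the players are stable after each of the epochs $\tau,\dots,H$, and nobody drops out after epoch $\tau$.*

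### 4.3 Audit phase

**Lemma 4.** *If the players are stable with a record formed before epoch $L$, then $A=[M]$. The probability that they are stable after epoch $H$ with a set of home arms other than $[M]$ is at most $1/T$.*

**Lemma 5.** *The constant $C$ is finite. For every $\eta>0$ there are a plan $x$ and an integer $p_\eta$, both independent of $T$, such that $\sum_ax_a\rho(a)\le C+\eta$ and $x$ is valid for every accurate record of every epoch $p\ge p_\eta$.*

The next lemma shows that a rival needs a wide spacing among the optimal arms.

**Lemma 6.** *Let $\emptyset\ne S\subseteq[M]$, $\lambda\in\Theta_{|S|}$, $\mathrm{Top}_{|S|}(\lambda)\ne S$ and $\max_{k\le M}|\lambda_k-\mu_k|\le\delta$. Then $j=|\mathrm{Top}_{|S|}(\lambda)\cap[M]|$ satisfies*
$$j<M,\qquad|S|-j\le K-M,\qquad\mu_j-\mu_{j+1}\ge\Delta-2\delta .$$

### 4.4 Overall regret

We now prove the upper bounds. Fix $\eta>0$. By Lemma 5, Lemma 3 applies with $p_0=L$ for all large $T$. The regret has three parts.

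*Exploitation.* If $J\le H-3$, the players are stable after epoch $H$. By Lemmas 2 and 4, exploitation costs at most $MT(1/T+c_1e^{-c_24^{H-2}})$. This is $M+o(1)$, since $4^H\ge\log^2T$.

*Epochs when $J>L-4$.* Without its audit, epoch $p$ has at most $19Kp16^p+K^2$ rounds, in every variant. Since $16^H\le16^8\log^4T$, all epochs together have $O(\log^5T)$ rounds. The event has probability at most $c_1e^{-c_24^{L-3}}$, and $4^L\ge(\log T)^{1/4}$. The contribution is $o(1)$.

*Epochs when $J\le L-4$.* The players are stable from the end of epoch $L$ on, with a record formed in some epoch $b\le L$. We have $A=[M]$, by Lemma 4 if $b<L$ and by accuracy if $b=L$. Every profile after epoch $b$ is then a permutation of $[M]$ and costs nothing.

The rounds up to the end of epoch $b$ cost $O(L16^L)=o(\log T)$, plus $\beta\sum_a\hat x_a\rho(a)$ if $b=L$. In that case $|\rho_{A,\hat\mu}-\rho|\le2M\sigma_L\le\theta\rho$ on $\mathcal P_{[M]}$, where $\theta=2M\sigma_L/\Delta\to0$. Comparing $\hat x$ with the plan of Lemma 5 gives
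$$\sum_a\hat x_a\rho(a)\le\frac{(1+\theta)(C+\eta)+\sigma_L}{1-\theta}.$$
Since $\beta/\log T\to1$ and $\eta$ is arbitrary, the upper bound of Theorem 2 follows.

For Theorem 1, put $\gamma=\Delta-\max_j(\mu_j-\mu_{j+1})$. The maximum is over $0\le j<M$ in the no-sensing model, and over $\max\{0,2M-K\}\le j<M$ in the informed models. In each case, the stated condition for bounded regret is $\gamma>0$.

Let $p_1$ be the least integer with $10\sigma_{p_1}<\gamma$. By Lemma 6 with $\delta=5\sigma_p$, an accurate record of an epoch $p\ge p_1$ has no rival, so it is admissible. Suppose that $L>p_1$ and $J\le L-4$. By Lemmas 3 and 4, there is no regret after epoch $\tau=\max\{J+3,p_1\}<L$. The third part is then at most
$$M\,\mathbb E\sum_{p\le\tau}\big(19Kp16^p+K^2\big),$$
which is bounded in $T$ by Lemma 2. The finitely many small horizons satisfy $R(T)\le MT$. Hence $\sup_TR(T)<\infty$, and this holds for arbitrary reward distributions on $[0,1]$. ∎

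## 5 Algorithm Variants

**Informed models.** If $M$ is known, a player confirms only if, in addition, $|E|=M$. A central controller can simulate this variant.

With collision sensing, the counting step is replaced by one round for each ordered pair $(k,l)$ of distinct arms. The player with seat $l$ pulls $k$, the other seated players pull their seats, and unseated players pull the veto arm. A player's set $E$ consists of her seat and the arms $k$ on which her visit met a collision. If all players are seated, this is exactly the set of seats.

In both variants a confirmed record has $|A|=M$, and we count only pairs with $S=A$ as rivals. The analysis of Section 4 then applies with $C^\circ$ in place of $C$.

**A lower bound on the gap.** Earlier work often assumes only that a lower bound on the gap is known (Avner and Mannor, 2014; Rosenski et al., 2016). Theorems 1–3 and their proofs hold unchanged if "$=\Delta$" is replaced by "$\ge\Delta$" in the definition of $\Theta_m$. They use only that $\Theta_m$ is closed, that its members have gap at least $\Delta$, and that it contains the vectors in $[\mu_{\min},1]^K$ with gap exactly $\Delta$.

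## 6 Examples

**Bounded versus logarithmic regret.** Let $M\ge2$ arms have mean $\frac12$ and the others $\frac14$, with $\Delta=\frac14$. Then $r=M$, and Theorem 3(c) gives $C\ge M/(2\log4)>0.36M$.

If $K<2M$, the informed models have bounded regret. Both conclusions persist under small changes of the means, with $\Delta$ the resulting gap. If $K=2M$, then $C^\circ=1/(2\log3)$ and $C/C^\circ>0.79M$. So when the centralized learner is also told $\Delta$, a factor of order $M$, or even an unbounded factor, can be unavoidable.

**Small gaps.** Let $M\ge2$ arms have mean $u<1-\Delta$ and the others $u-\Delta$. For fixed $u$, the classical constant in Table 1 grows like $(K-M)/\Delta$ as $\Delta\to0$.

- If $K<2M$, then $C^\circ=0$ and $C\le M$ for every $\Delta$. Letting $\Delta\to0$ and then $u\to0$ in Theorem 3(c) gives $C\to M$. The additive term in Theorem 3(b) is therefore sharp.
- If $K\ge2M$, then $C^\circ=\frac{K-M}{M}\cdot\frac{\Delta}{\mathrm{kl}(u-\Delta,u+\Delta)}$. As $\Delta\to0$, both $C^\circ$ and $C$ are smaller than the classical constant by a factor that tends to $4M$.

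**No price at all.** Let $M=2$ and $\mu=(0.9,0.3,0.1)$, with the exact gap $\Delta=0.2$ known. An optimal plan for $C^\circ$ moves player 2 to arm 3 with weight $1/\mathrm{kl}(0.1,0.5)$. The only alternative with one player is $S=\{2\}$, $\lambda=(0.9,0.3,0.7)$, and this plan already satisfies its constraint. Thus $C=C^\circ>0$.

**Random instances.** Draw the means independently and uniformly from $[\mu_{\min},1]$, and reveal the gap. The $K+1$ spacings are exchangeable. Bounded regret is therefore attainable with probability $1/(1+\min\{M,K-M\})$ in the informed models, and $1/(M+1)$ in the no-sensing model. For $K=M+1$ these are $\frac12$ and $\frac1K$.

## 7 Related Work

The closest work is Shi et al. (2020), whose model and assumptions we use. Our results do not contradict their upper bound. They show that its benchmark is not a lower bound under those assumptions. Huang et al. (2022) remove the need to know $\Delta$ and $\mu_{\min}$, and Zhang et al. (2026) reduce the cost of synchronizing two players to $O(K\log T)$.

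Earlier lower bounds with a factor $M$ hold only for players who do not exploit collisions; see Boursier and Perchet (2024). The lower bound of Liu and Sellke (2022) concerns collisions that have no effect on the feedback. We know of no published separation between bounded regret with sensing and logarithmic regret without it.

For one player with Gaussian rewards, a known gap still leaves logarithmic regret (Bubeck et al., 2013). With two arms it improves the constant by a factor of four (Garivier et al., 2016). That structure can permit bounded regret is known from Agrawal et al. (1989) and Lattimore and Munos (2014). The program for $C^\circ$ is an instance of the framework of Graves and Lai (1997). Our contributions are its solution under a known gap, its decentralized counterpart (2), and the algorithm that attains both.

Several tools are borrowed. The lower bound adapts the change of measure of Lai and Robbins (1985). The pattern of estimating, testing and committing follows Dong and Ma (2023). Seats are found by Musical Chairs (Rosenski et al., 2016), in the no-sensing form used by Boursier and Perchet (2019). Confirming a message through an output that cannot arise in error is familiar from feedback coding (Burnashev, 1976).

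## 8 Conclusion

Under the assumptions of EC-SIC, the optimal coefficient of $\log T$ for Bernoulli rewards is $C$, and that of the centralized counterpart is $C^\circ$. Both can be far below the classical bound, and both models admit bounded regret under explicit conditions. No-sensing players come within an additive $(M+o(1))\log T$ of the centralized regret, but in general not within any constant factor.

These results are asymptotic. VETO-SIC has large lower-order terms and is not meant to replace EC-SIC in practice. The optimal size of the regret when it is bounded remains open.

---

# Supplementary Material

## A Proofs for the Regret Analysis

We use the following form of Theorem 1 of Hoeffding (1963). If $\bar X$ is the average of $N$ independent $[0,1]$-valued variables with mean $v$, and $U\subseteq[0,1]$ is a closed interval, then
$$\mathbb P(\bar X\in U)\le\exp\Big(-N\min_{u\in U}\mathrm{kl}(u,v)\Big),\qquad\mathbb P(|\bar X-v|>\delta)\le2e^{-2N\delta^2}. \tag{5}$$

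### A.1 Proof for Lemma 1

Suppose that an epoch starts with both kinds of players. A free player is on arm $k$ throughout alarm block $k$, so every settled player drops out. The veto arm is then occupied throughout the communication phase. All outputs are $1$, and nobody confirms.

Players can therefore settle only in an epoch that starts with all players free. Those who are settled at a given time all settled in the latest such epoch.

In that epoch the seats are distinct, because a seated player stays on her arm and nobody else can receive a positive reward there. If a player confirms a string $z$, then all players had input $0$ in every call $(i,u)$ with $u\ne z_i$. So all are seated and hold the same string.

Each player's seat belongs to her own set $E$. The common set $E$ thus contains all $M$ seats. It follows that $|A|\ge M$ and that the home arms are distinct. ∎

### A.2 Proof for Lemma 2

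Since rewards lie in $[0,1]$, we have $\mathbb P(X_k(t)>0)\ge\mu_{\min}$. We bound the probability of each failure given that no earlier failure has occurred in the epoch.

- If all players are settled, their home arms are distinct. Each drops out in the alarm phase with probability at most $e^{-n\mu_{\min}}$.
- In each seating round, some arm is avoided by all other players. An unseated player therefore finds a seat with probability at least $\mu_{\min}/K$.
- An OR call with some input $1$ is always correct. If all inputs are $0$, each round gives a given player a positive reward on the veto arm with probability at least $\frac1K(1-\frac1K)^{K-1}\mu_{\min}\ge\mu_{\min}/(eK)$. There are at most $3K(1+4p)\le15Kp$ calls.
- Every average uses at least $n$ samples. By (5), it deviates by more than $\sigma_p/2$ with probability at most $2e^{-4^p/2}$. There are at most $K^2$ averages outside the audit and at most $K^{K+1}$ within it.

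A union bound gives $\varepsilon_p$. Summing over the epochs from $p$ on gives the bound on $J$. ∎

### A.3 Proof for Lemma 3

Consider a typical epoch $p$.

*It starts with all players free.* Then $E$ is the set of seats, estimation is free of collisions, and exactly one player broadcasts. The common estimate has error at most $\sigma_p/2+1/n\le\sigma_p$. All players confirm this accurate record.

If the record is not admissible, all stay free. If it is admissible, all settle, because any audit average is within $\sigma_p/2+\sigma_p$ of its prediction. They are then stable.

*It starts with both kinds of players.* It ends with all players free, by Lemma 1.

*It starts with all players settled.* If nobody drops out, monitoring shows that $|\mu_k-\hat\mu_k|\le4(\sigma_b-\sigma_p)+\sigma_p/2$ on $A$, so the players are stable. If they were stable after epoch $p-1$, every monitoring average is within
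$$4\sigma_b-6\sigma_p+\sigma_p/2\le4(\sigma_b-\sigma_p)$$
of its prediction, and nobody drops out.

After epoch $J+1$, therefore, the players are stable or at least one is free. After epoch $J+2$ and every later epoch, they are stable or all free. Epoch $\tau$ starts in one of these two states and ends with the players stable. Stability then persists. ∎

### A.4 Proof for Lemma 4

Suppose that the players are stable with record $(b,A,\hat\mu)$. Then $|\mu_k-\hat\mu_k|\le4\sigma_b$ on $A$. Hence $(S,\mu)$ is a rival for every $S\subseteq A$ with $|S|=M$ and $S\ne[M]$. Since $|A|\ge M$, such a set exists unless $A=[M]$. A record accepted before epoch $L$ has no rival, which proves the first claim.

For the second claim, let $S$ be the set of actual home arms. The event in question requires an epoch $b\ge L$ in which all players confirm a record, $(S,\mu)$ is one of its rivals, and all players pass the audit.

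Condition on the history before that audit. The averages indexed by $(a,i)\in\mathcal P_A\times S$ are independent, with means $q_i(a;S,\mu)$. Each uses at least $\beta\hat x_a$ samples. By (5) and (3), all of them pass with probability at most $e^{-\beta}$. A union bound over $b$ gives $He^{-\beta}=1/T$. ∎

### A.5 Proof for Lemma 5

An alternative with $S=[M]$ has $\lambda_k\ge\mu_M+\Delta$ for some $k>M$. A profile with exactly one player on $k$ then has $I_{S,\lambda}\ge\Delta^2$. If $S\neq[M]$, a profile in which exactly one member of $S$ shares arm 1 with a nonmember has $I_{S,\lambda}\ge\mathrm{kl}(0,\mu_1)\ge\mu_1\ge\Delta^2$. The constant plan $x_a=\Delta^{-2}$ is thus feasible in (2), and $C<\infty$.

Take a feasible plan $x'$ of cost at most $C+\eta/2$. Put $x_a=(1+\epsilon)x'_a+\epsilon$, with $\epsilon>0$ so small that $x$ costs at most $C+\eta$.

Suppose that for infinitely many $p$, some accurate record has a rival $(S^p,\lambda^p)$ that violates (3). For large $p$ these records have $A=[M]$. Along a subsequence, $S^p=S$ is constant and $\lambda^p\to\lambda\in\Theta_{|S|}$.

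The limit agrees with $\mu$ on $[M]$. It has a positive gap, so $\mathrm{Top}_{|S|}(\lambda)=\mathrm{Top}_{|S|}(\lambda^p)\ne S$ for large $p$. The minimizers in the definition of $\mathrm{kl}_p$ converge to $q_i(a;[M],\mu)$. Lower semicontinuity of $\mathrm{kl}$ on $[0,1]^2$ now gives
$$\sum_ax_aI_{S,\lambda}(a)\le1 .$$

If $\lambda_k<1$ for all $k>M$, then $(S,\lambda)$ is an alternative and this sum is at least $1+\epsilon$. If $\lambda_k=1$ for some $k>M$, the sum is infinite, because $\mu_k<1$ and a profile with a member of $S$ alone on $k$ has positive weight. Both cases are contradictions. ∎

### A.6 Proof for Lemma 6

If $j=M$, then $|S|=M$ and $\mathrm{Top}_{|S|}(\lambda)=[M]=S$, which is excluded. The top set contains $|S|-j$ arms outside $[M]$, so $|S|-j\le K-M$.

For $j\ge1$, the $j$-th and $(j+1)$-th largest of $\lambda_1,\dots,\lambda_M$ lie on opposite sides of the gap of $\lambda$. They differ by at least $\Delta$. For $j=0$, the largest of them is at most $1-\Delta$. Each of these order statistics is within $\delta$ of the corresponding one of $\mu_1,\dots,\mu_M$. ∎

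## B Proof for the Lower Bound in Theorem 2

Fix a consistent algorithm and a Bernoulli instance with $\mu_1<1$. We may assume that $\liminf R(T)/\log T$ is finite, and we restrict to horizons along which the ratio converges to it.

Number the players by $[M]$. Let $a(t)$ be the profile in round $t$, and let $N_a$ count the rounds with profile $a$. By (1),
$$\mathbb E\sum_{a\in\mathcal P_{[M]}}N_a\le R(T)/\Delta=O(\log T). \tag{6}$$
For a permutation profile $\pi$, let $G_\pi=\{N_\pi\ge T/(2\cdot M!)\}$. By Markov's inequality, $\mathbb P(\bigcup_\pi G_\pi)\to1$. We first treat the identity profile and write $G$ for its event. Fix $\eta\in(0,\frac12)$ and an alternative $(S,\lambda)$.

**Change of measure.** Define a second law $\mathbb Q$ on the histories of all $M$ players. They run the same algorithm, and given the past and $a(t)$, their rewards are independent Bernoulli variables. The mean is $q_i(a(t);S,\lambda)$ for $i\in S$, and $q_i(a(t);[M],\mu)$ for $i\notin S$.

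Under $\mathbb Q$, the players in $S$ are unaffected by the others. They behave exactly as in the game with $|S|$ players and means $\lambda$. On $G$, they occupy the set $S\ne\mathrm{Top}_{|S|}(\lambda)$ for at least $T/(2\cdot M!)$ rounds, each of which costs at least $\Delta$ in that game. Consistency gives $\mathbb Q(G)=o(T^{\eta-1})$.

All coordinates of $\lambda$ lie in $(0,1)$, and $q_i(a;S,\lambda)=0$ implies $q_i(a;[M],\mu)=0$. Hence $\mathbb P\ll\mathbb Q$. With $\Lambda=\log(d\mathbb P/d\mathbb Q)$,
$$\mathbb P\big(G,\ \Lambda\le(1-\eta)\log T\big)\le T^{1-\eta}\,\mathbb Q(G)\to0. \tag{7}$$

**Concentration.** The variable $\Lambda$ is a sum of one term per round. Under $\mathbb P$, each term is bounded by a constant and has conditional mean $I_{S,\lambda}(a(t))$ given the past and $a(t)$. It vanishes when $a(t)$ is a permutation of $[M]$, because $\lambda=\mu$ on $[M]$.

By (6), the martingale $\Lambda-\sum_aN_aI_{S,\lambda}(a)$ has variance $O(\log T)$. Chebyshev's inequality and (7) give
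$$\mathbb P\Big(G,\ \sum_aN_aI_{S,\lambda}(a)<(1-2\eta)\log T\Big)\to0. \tag{8}$$

**Finitely many constraints.** For a finite family $F$ of alternatives, let $C_F$ be the value of (2) with only these constraints. By (8), on $G$ and outside an event of vanishing probability, the plan $N_a/((1-2\eta)\log T)$ satisfies all of them. Then
$$\sum_aN_a\rho(a)\ge(1-2\eta)\,C_F\log T .$$
The left side does not change when the players are renumbered. The same argument therefore gives the same conclusion on every $G_\pi$. Taking expectations and letting $\eta\to0$ yields $\liminf R(T)/\log T\ge C_F$.

**All constraints.** Let $c>\sup_FC_F$. The plans of cost at most $c$ form a compact set, since $\rho\ge\Delta$ on $\mathcal P_{[M]}$. Each constraint has finite coefficients and is therefore closed. Any finitely many constraints can be met within this set, so all of them can. Thus $C\le c$, and $C=\sup_FC_F$.

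**Informed models.** A central controller can simulate any algorithm in these models. For $S=[M]$, the law $\mathbb Q$ is simply that of the $M$-player game with means $\lambda$, so the argument applies to the controller. It gives the lower bound $C^\circ$. ∎

## C Evaluation of the Constants

### C.1 Proof for Theorem 3(a)

Consider an alternative with $S=[M]$. Lemma 6 with $\delta=0$ gives $r\le M-j\le K-M$. If $r>K-M$, there is no such alternative, and $C^\circ=0$.

Otherwise put $h=\mu_{M-r+1}+\Delta$. Then $h\le\mu_{M-r}$, and $h<1$ by the assumption on $\mu_1$. Raising any $r$ suboptimal arms to $h$ gives an alternative with $S=[M]$. Conversely, every such alternative has $M-j\ge r$ suboptimal arms with means at least $\mu_{j+1}+\Delta\ge h$.

Given a plan, let $n_k$ be the total weight of the profiles with exactly one player on arm $k$. Then
$$\sum_ax_aI_{[M],\lambda}(a)=\sum_{k>M}n_k\,\mathrm{kl}(\mu_k,\lambda_k).$$
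Put $y_k=n_k\,\mathrm{kl}(\mu_k,h)$. Since $\mathrm{kl}(\mu_k,\cdot)$ increases on $[\mu_k,1]$, the constraints say exactly that the $r$ smallest $y_k$ sum to at least $1$.

By (1), the plan costs at least $\sum_{k>M} n_k\Delta_k=\sum_{k>M}w_ky_k$. Equality holds for plans that move only player $M$, and only to suboptimal arms. Such plans realize every nonnegative vector $y$.

Let $s(t)=\#\{k>M:y_k\le t\}$. The sum of the $r$ smallest $y_k$ equals $\int_0^\infty(r-s(t))_+\,dt$. For feasible $y$,
$$\sum_{k>M}w_ky_k\ \ge\int_0^\infty W_{s(t)}\,dt\ \ge\ \Big(\min_{0\le s<r}\frac{W_s}{r-s}\Big)\int_0^\infty(r-s(t))_+\,dt\ \ge\ \min_{0\le s<r}\frac{W_s}{r-s}.$$
The minimum is attained by setting $y_k=0$ on the $s$ arms with the largest $w_k$, and $y_k=1/(r-s)$ on the others. ∎

### C.2 Proof for Theorem 3(b)

The inequality $C^\circ\le C$ is immediate, with equality if $M=1$. Let $M\ge2$. For each $i\in[M]$, take a profile that puts players $i$ and $i+1 \pmod M$ on arm 1 and the others on the distinct arms $2,\dots,M-1$. Its regret is $\mu_1+\mu_M\le2\mu_1$.

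Start from a plan that is feasible for $C^\circ$, and add weight $1/(2\mu_1)$ to this profile for each $i$. The cost increases by at most $M$.

A nonempty proper subset $S$ contains exactly one of $i$ and $i+1$ for at least two values of $i$. Each of these profiles has $I_{S,\lambda}\ge\mathrm{kl}(0,\mu_1)\ge\mu_1$. All constraints in (2) therefore hold. ∎

### C.3 Proof for Theorem 3(c)

Put $d_k=\mathrm{kl}(\mu_k,\mu_1+\Delta)$, $D=-\log(1-\mu_1-\Delta)$ and $U=\sum_{k>M}\Delta_k/d_k$. For a feasible plan, let $m_i$ be the total weight of the profiles in which player $i$ collides. Let $n_{ik}$ be the total weight of those in which she is alone on arm $k$.

For $k>M$, take $S=\{i\}$ and raise arm $k$ to $\mu_1+\Delta$. This is an alternative, and its constraint implies $n_{ik}d_k+m_iD\ge1$. By (1), the plan costs at least
$$\sum_{i=1}^M\Big(\mu_Mm_i+\sum_{k>M}\Delta_kn_{ik}\Big)\ge\sum_{i=1}^M\Big(\frac{\mu_M}D\,m_iD+U(1-m_iD)_+\Big)\ge M\min\Big\{\frac{\mu_M}D,\,U\Big\}.\qquad∎$$

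### C.4 Proof for the Lower Bounds in Theorem 1

If $r\le K-M$, then $C^\circ>0$ by Theorem 3(a). Theorem 2 gives the lower bound in part (a).

If $r<\infty$, put $j=M-r$ and raise arm $K$ to $\mu_{j+1}+\Delta<1$. The resulting vector $\lambda$ lies in $\Theta_{j+1}$ and has top set $[j]\cup\{K\}$. Thus $(S,\lambda)$ with $S=[j+1]$ is an alternative.

All values $I_{S,\lambda}(a)$ are finite, so every feasible plan costs at least $\Delta/\max_aI_{S,\lambda}(a)>0$. Hence $C>0$, and Theorem 2 gives the lower bound in part (b). ∎
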